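# Planning with Participation Constraints Is Undecidable under Delayed, Unobserved Re-entry

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with participation constraints, a principal controls a Markov decision process and must ensure that an agent never wants to quit. When quitting is final, Zhang, Cheng and Conitzer solve the finite-horizon problem in polynomial time and approximate the discounted problem in time polynomial in the input size and $\log(1/\varepsilon)$. They propose re-entry as a direction for further work. We consider an agent who may return, free of charge, after missing at least $w$ periods, and a principal who cannot condition her policy on his presence. For every fixed $w\ge2$, the finite-horizon problem is PSPACE-hard and the exact discounted problem is undecidable. For every fixed $w\ge3$, if the principal is not guaranteed an option to shut the process down, the same holds for distinguishing optimal value $0$ from $1$. The last result is tight: if $w=2$, or if shutdown is always available, the discounted value can be approximated to any precision.

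## 1 Introduction

*What if a user who leaves can come back?* A subscriber to a streaming service can cancel before a dull season and rejoin when a better one begins. The provider offers the same catalog to everyone and does not adjust it to one person's absence. A promise of good programs next year therefore does little to keep the subscriber today, since he can collect on it either way.

Zhang, Cheng and Conitzer [19, 20] model retention as a planning problem. A principal commits to a policy in a Markov decision process (MDP), subject to the agent's expected onward utility being nonnegative after every history. Optimal policies need both randomization and memory, yet [20] computes one in polynomial time for finite horizons. That model makes quitting irreversible, and the first direction for future research in [20] is to allow re-entry. This leads to our question:

> *Can the principal still plan efficiently when the agent may return after a short wait?*

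### 1.1 Our Results

We add one rule to the model: an agent who quits misses at least $w$ periods, and may then return whenever he likes. As in the deterrence example of [20, Section 1.1], the policy cannot depend on the agent's status. There is still one agent, with one known reward function. Both parties see the state and use the same discount factor.

The case $w=\infty$ is the original problem, and $w=1$ reduces to an ordinary MDP. Every value in between is hard.

| Wait | Finite horizon | Discounted |
|---|---|---|
| $w=1$ | polynomial time | polynomial time |
| $w=2$ | PSPACE-hard | exact problem undecidable; value approximable |
| $3\le w<\infty$ | PSPACE-hard, even for value $0$ versus $1$ | undecidable, even for value $0$ versus $1$ |
| $w=\infty$ [20] | polynomial time | time polynomial in input size and $\log(1/\varepsilon)$ |

Hardness of the exact problem holds even if the principal may shut the process down in every state (Theorem 1). The $0$-versus-$1$ results use environments without that option (Theorem 2), which is necessary for undecidability (Theorem 3).

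These results require the constraints to hold exactly, as the algorithms of [20] do. When $w$ is part of the input, finite-horizon approximation is PSPACE-hard even if inverse-polynomial violations are allowed (Theorem 4).

### 1.2 Related Work

The closest work is [20], which improves on the approximation scheme of [19]. Its only lower bound is NP-hardness for deterministic policies. Gan and Mandal [7] study constraints on every subprocess of an MDP and prove NP-hardness for stationary policies. Our bounds hold for unrestricted policies, where the problem is convex: each constraint is linear in the probabilities of histories.

If the principal can react to the agent's departures, the interaction is a turn-taking stochastic game. For finite horizons, an optimal correlated commitment in such a game can be found in polynomial time [21].

Undecidability is known for partially observable MDPs [9], branching-time objectives [1], deterministic strategies in multi-objective games [2], and Nash equilibria with many players [18]. These results use hidden states, nonconvex requirements, or several objectives.

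We borrow Minsky's encoding of counters by prime powers [10] and the hardness of subset-sum games [5, 17]. Using equality in Jensen's inequality to force quantities to agree is also standard. Tracking the payoffs of unobserved deviations goes back at least to Fernandes and Phelan [6]. What is new here is that one agent's option to take a break is enough to enforce a computation.

## 2 Preliminaries

### 2.1 Problem Setup

**The environment.** There are finitely many states and actions, rational transition probabilities, and rational rewards $r_P,r_A\in[-1,1]$ for the principal and the agent. Our constructions use larger rewards, which can be scaled down. A terminal state is absorbing and pays nothing. In a *finite-horizon* environment, the transitions among the other states are acyclic and $\delta=1$. In a *discounted* environment, both parties use a fixed rational discount factor $\delta\in(0,1)$.

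A *shutdown* action pays both parties $0$ and leads to the terminal state. This is the "end" action of [20].

**Histories and policies.** A history $h$ lists past states and actions and ends with the current state. A policy maps histories to distributions over actions. The agent sees the history even while absent, and decides whether to take part before the current action is drawn. He receives $0$ while absent.

**Participation constraints.** A policy is *feasible* if, at every history $h$ of positive probability,
$$
\mathbb E\Big[\sum_{t<\tau}\delta^t r_A(s_t,a_t)\ \Big|\ h\Big]\ge0
\quad\text{for every stopping time }\tau\ge w. \tag{1}
$$
Time is counted from $h$, and $\tau=\infty$ is allowed. Losses from successive absences add up, so (1) says exactly that always participating is a best response. We write $\mathrm{OPT}_w$ for the largest expected utility of the principal under a feasible policy.

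### 2.2 Why the Known Approach Fails

For $w=1$, condition (1) says that each expected immediate reward is nonnegative. The allowed action distributions in a state form a polytope with quadratically many vertices. Treating these as actions, and repeatedly deleting dead ends, leaves an ordinary MDP.

For $w=\infty$, a binding constraint fixes the agent's onward utility at $0$, so the policy can forget its past. This is why the algorithm of [20] needs only one binding point per state.

**Example 1.** Let $w=2$ and $\delta=1$, and let the agent's rewards be $-x_1,2,-x_2,2,-x_3,2$, with each $x_i$ near $1$. The only constraints that can bind are $x_1+x_2\le2$ and $x_2+x_3\le2$. When they bind, they fix none of the $x_i$. Instead they copy $x_1$ into $x_3$.

With a finite wait, then, binding constraints can carry a real number forward in time.

### 2.3 The Cost of an Absence

Fix a policy. Let $D_j(h)$ be the infimum of the expectation in (1) over stopping times $\tau\ge j$. Then $D_0\le D_1\le D_2\le\cdots$, and feasibility means that $D_w\ge0$ at all reachable histories. Conditioning on the next history $h'$ gives
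$$
D_0(h)=\min\{0,D_1(h)\},\qquad
D_j(h)=\mathbb E\big[r_A+\delta D_{j-1}(h')\big]\quad(j\ge1). \tag{2}
$$
The equations for $D_0$ and $D_1$ have a unique bounded solution that vanishes at the terminal state, by contraction or backward induction.

The optimum is attained whenever a feasible policy exists. Indeed, policies form a compact product space, on which the principal's utility and each $\Pr[h]\,D_j(h)$ are continuous.

## 3 Our Reductions and Analysis

**Theorem 1.** *Fix an integer $w\ge2$. The following hold even if shutdown is available in every state.*

1. *Computing $\mathrm{OPT}_w$ within an additive error $\varepsilon$ given in binary is PSPACE-hard, both for finite horizons and for every fixed rational $\delta\in(0,1)$.*
2. *For every fixed rational $\delta\in(0,1)$, it is undecidable whether $\mathrm{OPT}_w$ is at least a given rational number.*

**Theorem 2.** *Fix an integer $w\ge3$, and allow states without shutdown. Distinguishing $\mathrm{OPT}_w=1$ from $\mathrm{OPT}_w=0$ is PSPACE-hard for finite horizons and undecidable for every fixed rational $\delta\in(0,1)$. For each such $\delta$, some environment has a feasible policy but no computable feasible policy.*

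Here a policy is computable if an algorithm can approximate its probabilities to any precision. The two theorems are proved in Sections 3.6 and 3.7.

### 3.1 Overview of the Reductions

We simulate a game with one register, whose value lies in $[0,1]$. The principal *claims* a value for the register by randomizing between two actions. As in Example 1, a participation constraint compares each claim with the next.

This comparison is weak, because it is an inequality and holds only on average. To strengthen it, we charge the principal a toll that is affine in each claim. The tolls telescope into a sum of squared errors, so she attains a known minimum only if every claim is correct.

For Theorem 1, the tolls are her objective. When $w\ge3$, the constraints can carry a second number. We use it to store the total toll, which turns optimality into feasibility and gives Theorem 2.

### 3.2 One-Register Games

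A *one-register game* has finitely many nodes. Each node $v$ has:

- a nonempty closed interval $I_v\subseteq[0,1]$ with rational endpoints;
- a rational affine map $f_v(\lambda)=a_v\lambda+b_v$ with $f_v(I_v)\subseteq[0,1]$;
- a nonempty list of *options*, each of which is a set of nodes.

At a *leaf*, $I_v$ is a point, $f_v=0$, and the only option is empty. At other nodes, $a_v>0$ and all options are nonempty. The root $v_0$ has $I_{v_0}=\{\lambda_0\}$.

A set $G$ of pairs is *safe* if, for each $(v,\lambda)\in G$, we have $\lambda\in I_v$ and some option $o$ of $v$ satisfies $(v',f_v(\lambda))\in G$ for all $v'\in o$. A pair is *winning* if it lies in a safe set. The game is *won* if $(v_0,\lambda_0)$ is winning.

Let $\gamma=(\delta/2)^{2w}$. A *weighting* consists of positive rationals $k_v$ and $p_{v,o}(v')$, for $v'\in o$, such that every option $o$ of every node $v$ satisfies
$$
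\sum_{v'\in o}p_{v,o}(v')\le\gamma,\qquad
\sum_{v'\in o}p_{v,o}(v')\,k_{v'}=B_v. \tag{3}
$$
Here $B_v=0$ at leaves and $B_v=k_v/a_v^2$ elsewhere.

**Subset-sum games.** In round $i=1,\dots,d$, one of two natural numbers $A_{i,0},A_{i,1}$ is chosen. A universal and an existential player alternate, and the latter wins if the chosen numbers sum to $A^*$. With numbers in binary, deciding the winner is PSPACE-complete [5, 17].

Put $S=1+A^*+\sum_{i,b}A_{i,b}$. We build a one-register game with levels $0,\dots,d+1$.

- The root, at level $0$, has interval $\{0\}$ and the identity map.
- For $1\le i\le d$, level $i$ has a node for each $b\in\{0,1\}$, with interval $[0,1-A_{i,b}/S]$ and map $\lambda\mapsto\lambda+A_{i,b}/S$.
- Level $d+1$ is a leaf with interval $\{A^*/S\}$.

Before an existential round, a node has two singleton options, one for each node of the next level. Otherwise a non-leaf node's only option is the whole next level. This game is won exactly when the existential player wins. Setting $k_v=\gamma^{-i}$ at level $i$ and $p_{v,o}(v')=\gamma/|o|$ gives a weighting of polynomial size.

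**Counter machines.** A two-counter machine has increment, test-and-decrement, nondeterministic jump and halt instructions. It is undecidable whether a given machine has an infinite run from zero counters [10].

**Lemma 1.** *From a two-counter machine one can compute a weighted one-register game that is won if and only if the machine has an infinite run.*

*Proof.* Encode the counters by $\lambda=2^{-c_1}3^{-c_2}$. Unless stated otherwise, a node has interval $[0,1]$ and the identity map.

For $J\subseteq\{2,3\}$, create a checker node $C_J$. One of its options is a leaf with interval $\{1\}$. For each $u\in J$, another option is a node with interval $[0,1/u]$ and map $\lambda\mapsto u\lambda$, whose only option is $\{C_J\}$. Each loop at least doubles $\lambda$. So for $\lambda>0$, the pair $(C_J,\lambda)$ is winning exactly when $1/\lambda$ is a product of primes in $J$, possibly an empty one.

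Each instruction gets a node. Let $u$ be the prime of the counter it uses.

- An increment has map $\lambda\mapsto\lambda/u$ and leads to the next instruction.
- A jump has one option per target.
- A test has two options. The first contains the zero successor and $C_{\{2,3\}\setminus\{u\}}$. The second is a node with interval $[0,1/u]$ and map $\lambda\mapsto u\lambda$, whose only option contains the nonzero successor and $C_{\{2,3\}}$.
- A halt is a leaf with interval $\{0\}$, which contains no encoding.

The root has interval $\{1\}$ and leads to the first instruction. The checkers allow exactly the correct outcome of each test, so the game is won exactly when there is an infinite run.

To obtain a weighting, choose an integer $n$ with $n^{-2}\le\gamma$ and add filler nodes $F_0,\dots,F_{n-1}$. Node $F_j$ has interval $[j/n,(j+1)/n]$, map $\lambda\mapsto n\lambda-j$, and options $\{F_0\},\dots,\{F_{n-1}\}$. Every $\lambda\in[0,1]$ is winning at some filler. We may therefore replace each original nonempty option $o$ by the $n$ options $o\cup\{F_j\}$ without changing the outcome.

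Give original nodes $k_v=1$ and fillers $k_v=K$. At a filler, use $p=n^{-2}$. In an option $o\cup\{F_j\}$ of an original node $v$, give each member of $o$ weight $p_0$, and give $F_j$ weight $(a_v^{-2}-|o|p_0)/K$. For small $p_0$ and large $K$, these weights are positive and satisfy (3). ∎

### 3.3 Making False Claims Expensive

Fix a weighted game. Define the *toll* at $v$ and the target $\theta$ by
$$
T_v(\lambda)=k_v\lambda^2-B_vf_v(\lambda)^2,\qquad \theta=k_{v_0}\lambda_0^2 .
$$
The toll is affine on $I_v$, since either the quadratic terms cancel or $I_v$ is a point.

A *claim tree* is a rooted tree of *visits*. A visit $h$ has a node $v$ and a claim $\ell(h)\in I_v$, and the first visit has node $v_0$. Each visit has finitely many *outcomes*, with positive probabilities summing to $1$. An outcome selects an option $o$ and has one child $h'$ for each $v'\in o$. That child has weight
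$$q(h')=\Pr[\text{outcome}]\cdot p_{v,o}(v').$$

Let $W(h)$ be the product of the weights on the path to $h$. Write $k(h)=k_v$ and $\mu(h)=f_v(\ell(h))$. Sums over $h'$ range over the children of $h$. Define the overstatement at $h$, the total toll, and the total error by
$$
e(h)=\sum_{h'}q(h')k(h')\big(\mu(h)-\ell(h')\big),\qquad
\mathcal T=\sum_hW(h)\,T_v(\ell(h)),
$$
$$
\mathcal V=\sum_h\sum_{h'}W(h')k(h')\big(\ell(h')-\mu(h)\big)^2 .
$$
We write $e^+=\max\{e,0\}$.

**Lemma 2.** *Every claim tree satisfies*
$$
\mathcal T+2\sum_hW(h)\,e^+(h)\ \ge\ \theta+\mathcal V .
$$
*If $\mathcal V=0$, then $\mathcal T=\theta$ and the pairs $(v,\ell(h))$ form a safe set, so the game is won. If the game comes from a subset-sum game won by the universal player, then $\mathcal V\ge 2^{-d}/((d+1)S^2)$.*

*Proof.* All sums converge absolutely, since $\sum_hW(h)\le1/(1-\gamma)$. By (3), we have $\sum_{h'}q(h')k(h')=B_v$. Group the term $k(h')\ell(h')^2$ of each child with its parent. This gives
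$$
\mathcal T=\theta+\sum_h\sum_{h'}W(h')k(h')\big(\ell(h')^2-\mu(h)^2\big)
=\theta+\mathcal V-2\sum_hW(h)\mu(h)e(h),
$$
where we used $\ell^2-\mu^2=(\ell-\mu)^2+2\mu(\ell-\mu)$. The inequality follows from $0\le\mu(h)\le1$.

If $\mathcal V=0$, every child of $h$ claims exactly $\mu(h)$. Thus $e=0$ and the pairs form a safe set.

For the last statement, walk down the tree by drawing an outcome and then a uniformly random member of its option. The walk reaches $h'$ with probability $W(h')k(h')$. Hence $\mathcal V$ is the expected sum of the $d+1$ squared errors $(\ell(h')-\mu(h))^2$ along the walk.

With probability at least $2^{-d}$, the universal choices follow a fixed winning strategy. The chosen numbers then miss $A^*$, although the first claim is $0$ and the last is $A^*/S$. The errors therefore sum to at least $1/S$ in absolute value. By Cauchy–Schwarz, their squares sum to at least $1/((d+1)S^2)$. ∎

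### 3.4 Programming the Constraints

The next lemma replaces the agent's stopping problem by a linear recursion whose coefficients we can choose.

A *skeleton* consists of states, actions, and transition probabilities whose total $P(s,a)$ is at most $1-\eta$, for some $\eta>0$. With the remaining probability, the process leaves the skeleton. Each state-action pair has rational labels $\alpha_1,\dots,\alpha_w\in[-\rho,\rho]$. For a given policy, let $U_0,\dots,U_w$ be the unique bounded solution of
$$
U_0=U_1,\qquad U_j(h)=\mathbb E\big[\alpha_j+\delta U_{j-1}(h')\big]\quad(1\le j\le w), \tag{4}
$$
where $U_j=0$ outside the skeleton.

**Lemma 3.** *Let $w\ge2$. A skeleton can be completed to an environment, adding no choices or cycles, so that every policy has $D_w=U_w$ on the skeleton and $D_w\ge0$ elsewhere. This takes time polynomial in the skeleton's size and $w$. If $\delta=1$, the agent's rewards have absolute value at most $2w\rho/\eta^2$.*

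*Proof.* Let $M=2\rho/\eta$. Set $\kappa_j=(w-j)M$ for $1\le j\le w$, and $\kappa_0=\kappa_1$. For a pair $(s,a)$, write $P=P(s,a)$ and
$$
\beta_j=\alpha_j-\kappa_j+\delta P\kappa_{j-1}.
$$
Then $\beta_{j+1}-\beta_j\ge-2\rho+M-(1-\eta)M=0$.

Pay the agent $\beta_1$ at $(s,a)$. With probability $1-P$, move to a new chain of $w-1$ states that ends at the terminal state. The $i$th state of the chain pays
$$
\frac{\beta_{i+1}-\beta_i}{\delta^i(1-P)}\ge0 .
$$
All constraints on the chain hold, and an absent agent there returns as soon as he can. So the immediate reward and the chain together contribute exactly $\beta_j$ to $D_j$.

We claim that $D_j=U_j-\kappa_j$ on the skeleton. By the choice of $\beta_j$, these functions satisfy the second equation of (2). They satisfy the first because $U_1\le\rho/\eta\le\kappa_1$. Uniqueness proves the claim, and $\kappa_w=0$.

The bound on rewards follows from $|\beta_1|\le wM$ and $\beta_{i+1}-\beta_i\le2M$. ∎

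### 3.5 Remarks and Extensions

**When approximation is possible.** The undecidability in Theorem 2 needs both of its hypotheses.

**Theorem 3.** *Consider discounted environments. If $w=2$, or if $w$ is finite and shutdown is available in every state, then the existence of a feasible policy is decidable. When one exists, $\mathrm{OPT}_w$ can be computed to any precision.*

*Proof.* We show that for every $t$, a feasible policy can be made stationary from time $t+w$ on, without changing it before time $t$ or losing feasibility. This costs the principal at most $2\delta^t/(1-\delta)$.

That suffices, because such policies have finitely many real parameters. Once their supports are fixed, feasibility and utility are semialgebraic by (2). Tarski's decision procedure [16] then decides whether one is feasible and approximates their best value.

*Case $w=2$.* For each state $s$ that has a feasible policy, let $d(s)$ be the maximum of $D_1$ over such policies. Let $\sigma(s)$ be the first action distribution of a maximizer. Every successor under $\sigma(s)$ also has a feasible policy, and
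$$
d(s)\le\mathbb E_{\sigma(s)}\big[r_A+\delta\min\{0,d(s')\}\big],\qquad
0\le\mathbb E_{\sigma(s)}\big[r_A+\delta d(s')\big].
$$
The right side of the first inequality is a monotone contraction in $d$, so the stationary policy $\sigma$ has $D_1\ge d$. The second inequality then shows that $\sigma$ is feasible.

Switching to $\sigma$ at time $t$ does not lower $D_1$ at that time. By (2), it does not lower $D_1$ or $D_2$ at earlier times.

*Case of shutdown.* First shut down at time $t+w$. This makes $D_0$ equal to its largest possible value, $0$, at that time. All constraints at times up to $t$ therefore still hold.

Now process the times $t+w-1,\dots,t+1$ in that order, shutting down at any history where $D_w<0$. At such a history, $D_0,\dots,D_w$ were all negative and become $0$. Hence none of them decreases at any earlier history, and the final policy is feasible. ∎

**Long waits and approximate constraints.** When the wait is part of the input, hardness survives small violations of (1).

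**Theorem 4.** *Fix a rational $c\in(0,1/2)$. Given $w$ in unary and a finite-horizon environment, possibly without shutdown, it is PSPACE-hard to distinguish the following cases:*

- *$\mathrm{OPT}_w\ge1-c$;*
- *every policy with $D_w\ge-c^3/(8w^5)$ at all reachable histories earns at most $c$.*

*Proof.* Consider a CNF formula with $m$ clauses whose variables $x_1,\dots,x_n$ are set in order, each by a player or by a fair coin. It is PSPACE-hard to tell whether the player can satisfy the formula with probability $1$ or only with probability at most $c/2$. This follows from Shamir's public-coin proofs for PSPACE [15] and the Cook–Levin encoding; see also [3, 12].

Let $w=3n+m+1$ and $\eta=c/w$. Build a skeleton with layers $0,\dots,w-2$. Each step to the next layer leaves the skeleton with probability $\eta$.

Variable $x_i$ is set in layer $3i-3$. The state records its value in the two layers $t(i,b)=3i-2+b$, for $b\in\{0,1\}$. Each of the last $m$ layers belongs to a clause. There the principal either names one of the clause's literals or gives up and leaves the skeleton. She earns $1$ if she names a literal in the last layer.

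In layer $t(i,b)$, set $\alpha_w=m$ if $x_i=b$. For the action naming the literal "$x_i=b$" in layer $t'$, set $\alpha_{w-t'+t(i,b)}=-1$. All other labels are $0$. By (4), a history in layer $t(i,b)$ has
$$
U_w=m\cdot\mathbf 1[x_i=b]-\mathbb E\big[\text{number of times the literal }x_i=b\text{ is named}\big],
$$
and $U_w=0$ in the other layers. Apply Lemma 3.

In the first case, following a winning strategy and naming true literals is feasible. It earns at least $1-\eta w=1-c$.

In the second case, suppose $U_w\ge-c/(4n)$ at all reachable histories. A union bound over the $2n$ literals shows that a false literal is named with probability at most $c/2$. The policy therefore earns at most $c$. Dividing the agent's rewards by $2wm/\eta^2$ puts them in $[-1,1]$ and leaves a tolerance of at least $c^3/(8w^5)$. ∎

### 3.6 Proof of Theorem 1

**The environment.** Fix a weighted game, and let $M=1+\max_vB_v/k_v$. Each node $v$ has a state $[v]$, and the process starts at $[v_0]$. An action at $[v]$ is a pair $(\xi,o)$, where $\xi$ is an endpoint of $I_v$ and $o$ is an option. It pays
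$$
r_P=-T_v(\xi),\qquad r_A=-k_v(M-\xi).
$$
The action leads to its own corridor of $w-1$ states. The first corridor state pays the agent
$$
\delta^{-1}\big[k_v(M-\xi)+B_v(M-f_v(\xi))\big],
$$
and all other corridor rewards are $0$. The last corridor state moves to $[v']$ with probability $p_{v,o}(v')/\delta^w$ for each $v'\in o$, and otherwise terminates.

Let $\rho$ bound the absolute values of these rewards. Let $H=1/(1-\delta)$ if $\delta<1$, and let $H$ be the number of states otherwise. Add shutdown to every nonterminal state, for now at a cost of $\Lambda=5\rho H$ to the principal.

**If the game is won, a feasible policy earns $-\theta$.** The policy tracks a pair $(v,\lambda)$ in a safe set. It chooses an option that witnesses safety and draws $\xi$ with mean $\lambda$. It continues with $\mu=f_v(\lambda)$ whatever the draw. Its claim tree has $\mathcal V=0$, so it earns $-\theta$ by Lemma 2.

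Substitution in (2) verifies the following values of $D_1$:
$$
\begin{array}{ll}
\text{at }[v]: & -k_v(M-\lambda)\le0,\\[3pt]
\text{at the first corridor state}: & \delta^{-1}\big[k_v(M-\xi)+B_v(\mu-f_v(\xi))\big]\ge0,\\[3pt]
\text{at corridor state }i\ge2: & -\delta^{-i}B_v(M-\mu)\le0.
\end{array}
$$
The middle inequality holds because $k_v(M-1)\ge B_v$.

At $[v]$ we obtain $D_w\ge D_2=\mathbb E[B_v(\mu-f_v(\xi))]=0$. At the first corridor state, $D_w\ge D_1\ge0$. At corridor state $i\ge2$, the value $D_w$ is $\delta^{w-i}$ times the expected $D_i$ on leaving the corridor, and there $D_i\ge D_2=0$. So the policy is feasible.

**Every feasible policy earns at most $-\theta-\mathcal V$ for some claim tree.** Let $\pi$ be feasible. Let $\tilde\pi$ follow $\pi$ until $\pi$ would shut down. At that point, $\tilde\pi$ records a flag in the history and plays fixed non-shutdown actions from then on.

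The visits of $\tilde\pi$ to the states $[v]$ form a claim tree. The claim is $\ell(h)=\mathbb E[\xi\mid h]$, and an outcome consists of the actions and flags up to the end of the corridor. The weight $W(h)$ is the discounted probability of $h$. Since tolls are affine, $\tilde\pi$ earns $-\mathcal T$.

Call a period *flagged* if the state is nonterminal and the flag was raised in or before that period. Let $N$ be the expected discounted number of flagged periods.

Under $\tilde\pi$, the agent's expected discounted reward in the $w+1$ periods starting at a visit $h$ is
$$
B_v(M-\mu(h))-\sum_{h'}q(h')k(h')(M-\ell(h'))=-e(h).
$$
Deleting the rewards of flagged periods gives his rewards under $\pi$. Their expected sum is nonnegative, by (1) with $\tau=w+1$, or trivially if $\pi$ has already shut down. So $e^+(h)$ is at most $\rho$ times the expected discounted number of flagged periods in this window. Each period lies in at most two windows, and hence
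$$
\sum_hW(h)e^+(h)\le2\rho N .
$$

A shutdown at time $t$ contributes at most $H\delta^t$ to the discounted number of flagged periods. The expected shutdown cost of $\pi$ is thus at least $\Lambda N/H=5\rho N$. By Lemma 2, the utility of $\pi$ is at most
$$
-\mathcal T+\rho N-5\rho N\ \le\ -\mathcal T-2\sum_hW(h)e^+(h)\ \le\ -\theta-\mathcal V .
$$

**Conclusion.** Immediate shutdown is feasible, so the optimum is attained. It follows that $\mathrm{OPT}_w\ge-\theta$ if and only if the game is won.

To remove the shutdown cost, add $\Lambda-\delta\Lambda\Pr[\text{next state is nonterminal}]$ to the principal's reward for every action in a nonterminal state. Shutdown now pays $0$. The additions telescope, raising every policy's utility by exactly $\Lambda$.

Lemma 1 now gives part 2. For subset-sum games, the environment is acyclic and has polynomial size. Lemma 2 gives a gap of $2^{-\mathrm{poly}}$ between the two cases, even after rescaling the rewards. This proves part 1. ∎

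### 3.7 Proof of Theorem 2

**Links.** We build a skeleton with $\eta=1/2$, whose states are *active* or *idle*. Each action at an active state has labels $\alpha_1=x$, $\alpha_2=y$ and $\alpha_w=z$, and its other labels are $0$. These three labels are distinct because $w\ge3$.

Let $g=(\delta/2)^{w-2}$. An action is *linked* to active states $s'$ with weights $\omega(s')$, where $\sum\omega(s')\le g$, as follows. The process passes through $w-3$ idle states, entering each with probability $1/2$. It then moves to $s'$ with probability $\omega(s')/(2g)$. The discounted probability of reaching $s'$ is therefore $\omega(s')$.

Let $\rho$ bound all $|x|,|y|,|z|$. At idle states, set $\alpha_w=\rho$ and all other labels to $0$. Since $|U_j|\le2\rho$ for $j<w$, the constraints at idle states always hold.

At an active history, (4) becomes
$$
U_1=\mathbb E\Big[x+\sum\omega U_1'\Big],\qquad
U_2=\mathbb E\Big[y+\sum\omega U_1'\Big],\qquad
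U_w=\mathbb E\Big[z+\sum\omega U_2'\Big], \tag{5}
$$
where primes refer to the next active history. By Lemma 3, a policy is feasible exactly when $U_w\ge0$ at all reachable active histories.

**The environment.** Fix a weighted game. The active states are a start state and two states $[v]$ and $\langle v\rangle$ for each node $v$. Below, $\xi$ is an endpoint of $I_v$, $\zeta\in\{0,3B_v\}$, and $o$ is an option of $v$.

| State, action | Link weights | $x$ | $y$ | $z$ |
|---|---|---|---|---|
| start | $g$ to $[v_0]$ | $0$ | $0$ | $g(\theta-4k_{v_0}\lambda_0)$ |
| $[v]$, $\xi$ | $g$ to $\langle v\rangle$ | $-T_v(\xi)-2B_vf_v(\xi)$ | $x+4k_v\xi$ | $2B_vf_v(\xi)$ |
| $\langle v\rangle$, $(\zeta,o)$ | $p_{v,o}(v')/(2g)$ to $[v']$ | $\zeta/(2g)$ | $-\zeta/(2g)$ | $-\zeta/(2g)$ |

The links are valid because $\gamma\le2g^2$.

**A feasible policy wins the game.** Its visits to the states $[v]$ form a claim tree. The claim is $\ell(h)=\mathbb E[\xi\mid h]$, and the outcomes are the triples $(\xi,\zeta,o)$. By (5), every visit satisfies
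$$
U_2(h)=U_1(h)+4k(h)\ell(h). \tag{6}
$$

Fix a visit $h$. Let $\bar\zeta$ be the mean of $\zeta$ over its outcomes, and put
$$
X=\sum_{h'}q(h')U_1(h'),\qquad L=\sum_{h'}q(h')k(h')\ell(h'),\qquad \Delta=X+4L-\bar\zeta .
$$
Note that $e(h)=B_v\mu(h)-L$. Averaging the constraints at $\langle v\rangle$ over $\xi$ and using (6) gives $\Delta\ge0$. The constraint at $h$ reads
$$
0\le2B_v\mu(h)+\tfrac12(X-\bar\zeta)=2e(h)+\tfrac12\Delta .
$$
Together these give $2e(h)+\Delta/2\ge2e^+(h)$. Hence
$$
\begin{aligned}
U_1(h)&=-T_v(\ell(h))-2B_v\mu(h)+\tfrac12(X+\bar\zeta)\\
&=-T_v(\ell(h))+X-\big(2e(h)+\tfrac12\Delta\big)\\
&\le-T_v(\ell(h))+X-2e^+(h).
\end{aligned} \tag{7}
$$

Multiply by $W(h)$ and sum over all visits. The values of $U_1$ are bounded, and all cancel except the one at the first visit $h_0$. Lemma 2 then gives $U_1(h_0)\le-\theta-\mathcal V$.

By (6), the constraint at the start state is $U_1(h_0)\ge-\theta$. So $\mathcal V=0$, and the game is won.

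**A won game gives a feasible policy.** Track a pair $(v,\lambda)$ in a safe set, and write $\mu=f_v(\lambda)$. At $[v]$, draw $\xi$ with mean $\lambda$. At $\langle v\rangle$, choose an option that witnesses safety, and independently draw $\zeta$ with mean $B_v(4\mu-\mu^2)\in[0,3B_v]$.

The bounded function $U_1(h)=-k_v\lambda^2$ solves the recursion in the first line of (7). That recursion is a contraction, so this is the true value. Therefore $X=-B_v\mu^2$, $L=B_v\mu$ and $\Delta=e(h)=0$. The continuation does not depend on $\xi$, so every active constraint holds with equality, including the one at the start state.

**Conclusion.** Give the principal reward $0$ in all states built so far, and add an initial state with two actions. One is shutdown. The other pays her $1$, pays the agent enough to satisfy the constraint there, and moves to the start state. She can feasibly play the second action with positive probability only if the game is won. So $\mathrm{OPT}_w=1$ if the game is won, and $\mathrm{OPT}_w=0$ otherwise. Section 3.2 gives both hardness statements.

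Finally, there is an infinite computable binary tree with no computable infinite path [8]. Take a counter machine that guesses a path and halts on leaving the tree. It has infinite runs, none of them computable. Its environment, begun at the start state, thus has a feasible policy.

Suppose some feasible policy were computable. At each reachable history we could find an action of positive probability, by approximating all the probabilities. Since $\mathcal V=0$, following these actions through the machine's nodes would compute an infinite run, a contradiction. ∎

## 4 Future Research

For finite horizons we have proved only lower bounds. It remains open whether the exact problem lies in PSPACE for each fixed $w$, and how quickly the value can be approximated when $w=2$.

Our reductions use random transitions to check several conditions at once. They do not settle the case of deterministic transitions.

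We have also required the principal to keep the agent in every period. With re-entry, she may prefer to tolerate some absences. The complexity of that problem depends on what an absence costs her, and we leave its classification open.

## References

[1] T. Brázdil, V. Brožek, V. Forejt and A. Kučera. Stochastic games with branching-time winning objectives. *LICS*, 2006.

[2] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis and C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.

[3] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.

[5] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 2015.

[6] A. Fernandes and C. Phelan. A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory*, 2000.

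[7] J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[8] S. C. Kleene. Recursive functions and intuitionistic mathematics. *Proceedings of the International Congress of Mathematicians*, 1950.

[9] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

[10] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

[15] A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[17] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 2006.

[18] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 2011.

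[19] H. Zhang, Y. Cheng and V. Conitzer. Planning with participation constraints. *AAAI*, 2022.

[20] H. Zhang, Y. Cheng and V. Conitzer. Efficient algorithms for planning with participation constraints. *EC*, 2022. arXiv:2205.07767.

[21] H. Zhang, Y. Cheng and V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*, 2023. arXiv:2412.16934.
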